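\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hi}{\mathbb{H}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dto}{\overset{D}{\longrightarrow}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}

\title[A short proof of limit theorems under long range dependence]
{A short proof of D\"uker's limit theorems for Hilbert space-valued linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the linear process $X_k=\sum_{j\ge0}(j+1)^{-N}\varepsilon_{k-j}$ in a separable Hilbert space, with centred i.i.d.\ innovations and a bounded normal operator $N$ whose spectral multiplier has real part in $(\frac12,1)$. D\"uker proved a central limit theorem for this process under a weighted second moment condition. For the functional version she required in addition a higher moment, or that the real part stays away from $1$. We give a short proof of both theorems which uses the weighted second moment condition alone. The lags comparable to the sample size form a Riemann sum over the random walk of the innovations, so that Donsker's theorem applies to them. One elementary maximal inequality removes all other lags.
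\end{abstract}
\maketitle

\section{Introduction}

The subject of this note is a linear process in a separable complex Hilbert space $\Hi$ whose memory is governed by an operator. Let $N$ be a bounded normal operator on $\Hi$ and put $a^{N}=\exp(N\log a)$ for $a>0$. From i.i.d.\ $\Hi$-valued innovations $(\varepsilon_k)_{k\in\Z}$ with $E\varepsilon_0=0$ and $E\|\varepsilon_0\|^2<\infty$ we form
\begin{equation}\label{process}
X_k=\sum_{j=0}^{\infty}(j+1)^{-N}\varepsilon_{k-j},\qquad k\in\Z .
\end{equation}
We are concerned with the limit laws of $S_n=X_1+\dots+X_n$ and of the polygonal line
\[
\zeta_n(t)=S_{\lfloor nt\rfloor}+(nt-\lfloor nt\rfloor)X_{\lfloor nt\rfloor+1}
=\int_0^{nt}X_{\lceil v\rceil}\,dv,\qquad t\ge0,
\]
under the normalization $n^{-H}$, where $H=\frac32I-N$.

A linear process whose coefficients have summable norms inherits the limit behaviour of its innovations (see \citet{MPU} and \citet{RS10}). In our setting the norms are not summable. For real-valued processes of this kind the limit is a fractional Brownian motion, by \citet{Dav}.

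\citet{RS11} obtain a functional central limit theorem for self-adjoint exponents that commute with the covariance operator of $\varepsilon_0$. \citet{CR13,CR14} treat real multiplication operators and need no commutation. \citet{Due} extends their results to normal operators.

The proofs in \citet{CR14} and \citet{Due} begin with the asymptotics of the covariances of the partial sums. The finite-dimensional distributions are then handled by a Gaussian comparison lemma and a criterion for weak convergence in $L_2$, and tightness by a moment bound for the increments. This last step needs hypotheses beyond those of the central limit theorem.

We use none of these steps. Instead we sort the lags $j$ by their size. Those between $n/m$ and $nm$ contribute a Riemann sum over the rescaled random walk of the innovations, which converges in the uniform norm by Donsker's theorem. The smaller lags are controlled by Doob's inequality and the larger ones by their variance. These two bounds, taken at each point of the spectral representation of $N$, produce exactly the weights in the hypothesis of D\"uker's central limit theorem. Thus the functional theorem holds under that hypothesis too.

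The ingredients have a history. The closest argument we know is that of \citet[Lemma 2 and Proposition 7]{PU} for short memory. Summing maximal inequalities over the lags, truncating, and constructing the limit by Fatou's lemma are all found there. Long memory limits have also been derived before from the invariance principle for the innovations. In the real-valued case \citet{KS} do so by coupling, and \citet{GZ} do so for the finite-dimensional distributions, with a separate proof of tightness. Our formula for the limit is an operator version of the integral of \citet{MVN}, integrated by parts. What we add is the two-sided truncation estimate of Lemma \ref{lem:max}, which makes the short memory scheme work for \eqref{process}.

Section \ref{sec:main} states the theorems, and section \ref{sec:appl} applies them to a borderline convolution operator. Section \ref{sec:prel} lists three preliminary results, from which the theorems are deduced in section \ref{sec:proofs}. The preliminary results are proved in the appendix.

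\section{Main results}\label{sec:main}

We keep the notation of \citet{Due}. By the spectral theorem (\citet[chapter IX, theorem 4.6]{Con}) there are a $\sigma$-finite measure space $(\Sg,\mathcal S,\mu)$ and a unitary operator $U:\Hi\to L_2(\mu,\C)$ such that $UNU^*$ is multiplication by a bounded measurable function $d:\Sg\to\C$. Put $h=\operatorname{Re}d$ and\footnote{References to \citet{Due} follow the version arXiv:1701.00625 of January 2017. There the conjugate in $\sigma_U(r,s)$ is omitted in section 2, but it is present in the theorems of section 4 from which the main results are derived.}
\[
\sigma_U(r,s)=E\big((U\varepsilon_0)(r)\overline{(U\varepsilon_0)(s)}\big),\qquad
\sigma_U^2(s)=E|(U\varepsilon_0)(s)|^2 .
\]
Our assumption is
\begin{equation}\label{cond}
\tfrac12<h<1\ \text{ on }\Sg,\qquad
\int_{\Sg}\Big(\frac{1}{(1-h(s))^2}+\frac{1}{2h(s)-1}\Big)\sigma_U^2(s)\,\mu(ds)<\infty .
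\end{equation}
It makes the orthogonal series \eqref{process} converge in mean square, because $\sum_{j\ge1}j^{-2h}\le1+(2h-1)^{-1}$. The limiting covariances involve
\[
d(r,s)=d(r)+\overline{d(s)},\qquad
c(r,s)=\int_0^\infty x^{-d(r)}(x+1)^{-\overline{d(s)}}\,dx .
\]
The word Gaussian refers to $\Hi$ regarded as a real Hilbert space. The central limit theorem reads as follows.

\begin{theorem}\label{thm:clt}
Under \eqref{cond}, $n^{-H}S_n$ converges in distribution in $\Hi$ to a centred Gaussian random variable with covariance operator
\[
x\mapsto U^*\int_{\Sg}\frac{c(\cdot,s)+\overline{c(s,\cdot)}}{(2-d(\cdot,s))(3-d(\cdot,s))}\,
\sigma_U(\cdot,s)\,(Ux)(s)\,\mu(ds).
\]
\end{theorem}

For the functional version, let $\{W(t)\mid t\in\R\}$ be a two-sided Brownian motion in the real Hilbert space $\Hi$ such that $W(0)=0$ and $W(1)$ has the same real covariance operator as $\varepsilon_0$. For integers $m\ge1$ define, path by path,
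\begin{equation}\label{Gm}
\G_m(t)=\int_{1/m}^{m}x^{-N}\big(W(t-x)-W(-x)\big)\,dx,\qquad t\ge0 .
\end{equation}
With the abbreviations $\beta=3-d(r,s)$ and $x_+=\max(x,0)$, and with $0^\beta=0$, let
\[
V_U((r,t),(s,u))=\frac{\sigma_U(r,s)}{\beta(\beta-1)}
\Big[c(r,s)\big(u^\beta-(u-t)_+^\beta\big)+\overline{c(s,r)}\big(t^\beta-(t-u)_+^\beta\big)\Big].
\]
This is the function $V_U$ of \citet{Due}.

\begin{theorem}\label{thm:fclt}
Assume \eqref{cond}. Then there is a continuous centred Gaussian process $\{\G(t)\mid t\ge0\}$ with $E\sup_{t\le T}\|\G_m(t)-\G(t)\|^2\to0$ for every $T>0$, and
\[
n^{-H}\zeta_n\dto\G|_{[0,1]}\quad\text{in }C([0,1],\Hi)\quad\text{as }n\to\infty .
\]
For $t,u\ge0$ and $x\in\Hi$,
\begin{equation}\label{cov}
E\big(\langle x,\G(u)\rangle\,\G(t)\big)=U^*\int_{\Sg}V_U((\cdot,t),(s,u))\,(Ux)(s)\,\mu(ds).
\end{equation}
Moreover $\G$ is operator self-similar: for each $a>0$ the processes $\G(a\,\cdot)$ and $a^H\G$ have the same finite-dimensional distributions.
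\end{theorem}

These statements contain Theorems 2.1 and 2.2 of \citet{Due}. Her central limit theorem assumes $\frac12<h<1$ and the integrability of $\sigma_U^2/(1-h)^2$ and of $\sigma_U^2/((1-h)(2h-1))$. This is equivalent to \eqref{cond}, since
\[
\frac1{(1-h)(2h-1)}=\frac1{1-h}+\frac2{2h-1}.
\]
Her functional theorem replaces the first integrability condition by
\begin{equation}\label{extra}
E\Big(\int_{\Sg}\frac{|(U\varepsilon_0)(s)|^2}{(1-h(s))^2}\,\mu(ds)\Big)^{p/2}<\infty,
\end{equation}
where either $p>2$, or $p=2$ and $\operatorname{ess\,sup}h<1$. In both cases \eqref{cond} follows by Jensen's inequality.

\section{Application: A borderline convolution operator}\label{sec:appl}

On $L_2(\R)$ let $Nf=\frac12f+e^{-a|\cdot|}*f$. This operator is considered in \citet[section 3]{Due} for $a>4$. We take $a=4$. The Fourier transform $\mathcal F$ turns $N$ into multiplication by $h(s)=\frac12+8/(16+s^2)$ on $\Sg=\R\setminus\{0\}$. The weight in \eqref{cond} is $4(1+16s^{-2})^2+1+s^2/16$, which is comparable to $s^{-4}+s^2$. Hence Theorem \ref{thm:fclt} has the following consequence.

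\begin{corollary}
Let $a=4$ and $\int_\R(s^{-4}+s^2)\,E|(\mathcal F\varepsilon_0)(s)|^2\,ds<\infty$. Then $n^{-H}\zeta_n\dto\G|_{[0,1]}$ in $C([0,1],L_2(\R))$.
\end{corollary}

For example, let $\varepsilon_0=\xi g$, where $g$ is the second derivative of the standard normal density and $\xi$ is centred with finite variance but no moment of order $p>2$. The corollary applies, although $\operatorname{ess\,sup}h=1$ and \eqref{extra} fails for every $p>2$.

\section{Preliminary results}\label{sec:prel}

From here on we assume \eqref{cond}, identify $\Hi$ with $L_2(\mu,\C)$ by means of $U$, and drop the index $U$. The letters $l,m,n,T$ denote positive integers, and $\|f\|_T=\sup_{0\le t\le T}\|f(t)\|$.

Put $\eta_k=\varepsilon_{k+1}$, so that $X_k=\sum_{j\ge1}j^{-N}\eta_{k-j}$. The rescaled two-sided random walk of the innovations is
\[
W_n(t)=n^{-1/2}\int_0^{nt}\eta_{\lceil v\rceil}\,dv,\qquad t\in\R .
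\]
The first result is Donsker's theorem for i.i.d.\ variables in a Hilbert space (see \citet{Kue}). The appendix recalls how it follows from the finite-dimensional case.

\begin{proposition}\label{prop:donsker}
For all $m$ and $T$, $W_n\dto W$ in $C([-m,T],\Hi)$ as $n\to\infty$.
\end{proposition}

Keeping only the lags between $n/m$ and $nm$ in $\zeta_n$ gives
\[
\zeta_{n,m}(t)=\sum_{n/m<j\le nm}j^{-N}\int_0^{nt}\eta_{\lceil v\rceil-j}\,dv .
\]
The next two lemmas identify the limit of this part and bound the rest.

\begin{lemma}\label{lem:riemann}
For all $l$, $m$ and $T$, as $n\to\infty$,
\[
(n^{-H}\zeta_{n,l},\,n^{-H}\zeta_{n,m})\dto(\G_l,\G_m)\quad\text{in }C([0,T],\Hi)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:max}
For all $n$, $m$ and $T$ we have $\big(E\|n^{-H}(\zeta_n-\zeta_{n,m})\|_T^2\big)^{1/2}\le T\delta_m$, where
\[
\delta_m^2=\int_{\Sg}\bigg(\frac{2\,m^{h(s)-1}}{1-h(s)}+\frac{m^{\frac12-h(s)}}{\sqrt{2h(s)-1}}\bigg)^2\sigma^2(s)\,\mu(ds).
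\]
Moreover $\delta_m\to0$ as $m\to\infty$.
\end{lemma}

\section{Proofs of the main results}\label{sec:proofs}

Theorem \ref{thm:clt} is the case $t=u=1$ of Theorem \ref{thm:fclt}, since $\zeta_n(1)=S_n$. So we prove Theorem \ref{thm:fclt}, beginning with the convergence.

\subsection*{Convergence}
Fix $T$. By Lemma \ref{lem:riemann}, Fatou's lemma for convergence in distribution, and Lemma \ref{lem:max},
\[
E\|\G_l-\G_m\|_T^2\le\liminf_{n\to\infty}E\|n^{-H}(\zeta_{n,l}-\zeta_{n,m})\|_T^2\le T^2(\delta_l+\delta_m)^2 .
\]
Hence $(\G_m)$ is a Cauchy sequence in $L_2(\Omega,C([0,T],\Hi))$. The limits for different $T$ are consistent, so they define a continuous process $\G$ on $[0,\infty)$, and $E\|\G-\G_m\|_T^2\le T^2\delta_m^2$. Each $\G_m$ is a continuous linear image of $W$. It is therefore centred Gaussian, and so is the mean square limit $\G$.

Let $\varphi:C([0,1],\Hi)\to\R$ be bounded with Lipschitz constant $1$. Then
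\[
|E\varphi(n^{-H}\zeta_n)-E\varphi(\G)|\le2\delta_m+|E\varphi(n^{-H}\zeta_{n,m})-E\varphi(\G_m)| .
\]
The right side vanishes as first $n\to\infty$ and then $m\to\infty$. This proves $n^{-H}\zeta_n\dto\G|_{[0,1]}$.

\subsection*{Properties of the process $\G$}
For $Y,Z\in L_2(\Omega,\Hi)$ write $K(Y,Z)(r,s)=E(Y(r)\overline{Z(s)})$. By the Cauchy--Schwarz inequality, $K$ is a bounded sesquilinear map into $L_2(\mu\otimes\mu)$. It thus commutes with the integral in \eqref{Gm} and with the limit $m\to\infty$. Formula \eqref{cov} says that $K(\G(t),\G(u))(r,s)=V((r,t),(s,u))$ almost everywhere.

Since $W$ has independent increments, the value of $K$ on its increments over $[-x,t-x]$ and $[-y,u-y]$ is $\sigma(r,s)$ times the length of the overlap. This length is $\int_\R\mathbf 1\{0<z+x<t,\ 0<z+y<u\}\,dz$. Substituting $v=z+x$ and $w=z+y$, we find that $K(\G_m(t),\G_m(u))(r,s)$ equals
\begin{equation}\label{triple}
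\sigma(r,s)\int_0^t\int_0^u\int_{-\infty}^{\min(v,w)}(v-z)^{-d(r)}(w-z)^{-\overline{d(s)}}\,dz\,dw\,dv
\end{equation}
with the integration restricted to $v-z,\,w-z\in[1/m,m]$.

Now drop the restriction. The substitution $z=\min(v,w)-|v-w|x$ turns the inner integral into
\[
c(r,s)\,(w-v)^{\beta-2}\ \text{ if }v<w,\qquad
\overline{c(s,r)}\,(v-w)^{\beta-2}\ \text{ if }v>w .
\]
The same substitution with $h$ in place of $d$ shows that \eqref{triple} converges absolutely, because $h(r),h(s)\in(\frac12,1)$. By dominated convergence, $K(\G(t),\G(u))(r,s)$ is the unrestricted integral \eqref{triple}. This equals $V((r,t),(s,u))$, by
\[
\int_0^t\int_0^u\mathbf 1\{v<w\}\,(w-v)^{\beta-2}\,dw\,dv=\frac{u^\beta-(u-t)_+^\beta}{\beta(\beta-1)}
\]
and the symmetric formula for $v>w$. Thus \eqref{cov} holds.

Finally, replacing $(t,u)$ by $(at,au)$ multiplies \eqref{triple} by $a^{3/2-d(r)}\,\overline{a^{3/2-d(s)}}$, which is also the effect of replacing $\G$ by $a^H\G$. The same argument with all conjugates omitted applies to the kernel $E(Y(r)Z(s))$. The two kernels together determine the real covariances, and hence the finite-dimensional distributions, of a centred Gaussian process. So $\G$ is operator self-similar. \qed

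\appendix
\section{Proofs of the preliminary results}

\begin{proof}[Proof of Proposition \ref{prop:donsker}]
Let $P_l$ be orthogonal projections of finite rank which increase to $I$. Donsker's theorem in finite dimensions, applied to the independent halves $t\ge0$ and $t\le0$, gives $P_lW_n\dto P_lW$ for each $l$. By Doob's inequality,
\[
E\sup_{-m\le t\le T}\|(I-P_l)W_n(t)\|^2\le4(m+T)\,E\|(I-P_l)\varepsilon_0\|^2 ,
\]
and the same holds for $W$. The bound does not depend on $n$ and tends to $0$ as $l\to\infty$. Testing with bounded Lipschitz functions gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:riemann}]
We have $n^{-H}j^{-N}=n^{-3/2}(j/n)^{-N}$ and
\[
\int_0^{nt}\eta_{\lceil v\rceil-j}\,dv=\sqrt n\,\big(W_n(t-j/n)-W_n(-j/n)\big).
\]
Hence $n^{-H}\zeta_{n,m}=\Phi_{n,m}W_n$ and $\G_m=\Phi_mW$, where the linear maps $\Phi_{n,m}$ and $\Phi_m$ from $C([-m,T],\Hi)$ to $C([0,T],\Hi)$ are given by
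\begin{align*}
(\Phi_{n,m}f)(t)&=\frac1n\sum_{n/m<j\le nm}(j/n)^{-N}\big(f(t-j/n)-f(-j/n)\big),\\
(\Phi_mf)(t)&=\int_{1/m}^mx^{-N}\big(f(t-x)-f(-x)\big)\,dx .
\end{align*}
The integrand is uniformly continuous in $(t,x)\in[0,T]\times[1/m,m]$, so the Riemann sums $\Phi_{n,m}f$ converge to $\Phi_mf$ uniformly in $t$. Also $\|\Phi_{n,m}\|_{op}\le2m^2$, since $\|x^{-N}\|_{op}\le m$ for $x\ge1/m$. Therefore $\Phi_{n,m}f_n\to\Phi_mf$ whenever $f_n\to f$.

The continuous mapping theorem (\citet[theorem 4.27]{Kal}) states that $Y_n\dto Y$ implies $\Psi_n(Y_n)\dto\Psi(Y)$, provided the measurable maps $\Psi_n,\Psi$ between metric spaces satisfy $\Psi_n(f_n)\to\Psi(f)$ whenever $f_n\to f$. By Proposition \ref{prop:donsker} it applies to $Y_n=W_n$ on $[-\max(l,m),T]$ and $\Psi_n=(\Phi_{n,l},\Phi_{n,m})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
The function $\zeta_n-\zeta_{n,m}$ is the polygonal line whose value at $i/n$ is $R_i=\sum_{k=1}^i(A_k+B_k)$, where
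\[
A_k=\sum_{1\le j\le n/m}j^{-N}\eta_{k-j},\qquad B_k=\sum_{j>nm}j^{-N}\eta_{k-j}.
\]
We identify $L_2(\Omega,\Hi)$ with $L_2(P\otimes\mu)$, and represent each $\eta_k$ by a function that is measurable for the product of the $\sigma$-field generated by $\eta_k$ with $\mathcal S$. For almost every $s$, the complex random variables $\eta_k(s)$ are then independent and centred with variance $\sigma^2(s)$, and the series for $B_k(s)$ converges in $L_2(P)$. Fix such an $s$. Write $h=h(s)$, $\sigma=\sigma(s)$, and $\|\cdot\|_2$ for the norm of $L_2(P)$.

For the small lags we apply Doob's inequality to each $j$ separately:
\begin{align*}
\Big\|\max_{i\le nT}\Big|\sum_{k=1}^iA_k(s)\Big|\Big\|_2
&\le\sum_{1\le j\le n/m}j^{-h}\,\Big\|\max_{i\le nT}\Big|\sum_{k=1}^i\eta_{k-j}(s)\Big|\Big\|_2\\
&\le\frac{(n/m)^{1-h}}{1-h}\cdot2\sigma\sqrt{nT}.
\end{align*}
For the large lags we use the triangle inequality in $k$ and orthogonality in $j$:
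\begin{align*}
\Big\|\max_{i\le nT}\Big|\sum_{k=1}^iB_k(s)\Big|\Big\|_2
&\le\sum_{k=1}^{nT}\|B_k(s)\|_2
=nT\sigma\Big(\sum_{j>nm}j^{-2h}\Big)^{1/2}\\
&\le nT\sigma\,\frac{(nm)^{\frac12-h}}{\sqrt{2h-1}} .
\end{align*}
In both cases the sum over $j$ was bounded by the corresponding integral. Adding the two estimates gives
\begin{equation}\label{pointwise}
n^{h-\frac32}\,\Big\|\max_{i\le nT}|R_i(s)|\Big\|_2\le T\sigma\Big(\frac{2\,m^{h-1}}{1-h}+\frac{m^{\frac12-h}}{\sqrt{2h-1}}\Big).
\end{equation}
The norm along a polygonal line is largest at a vertex, so
\[
\|n^{-H}(\zeta_n-\zeta_{n,m})\|_T^2=\max_{i\le nT}\|n^{-H}R_i\|^2
\le\int_{\Sg}n^{2h(s)-3}\max_{i\le nT}|R_i(s)|^2\,\mu(ds).
\]
Taking expectations and inserting \eqref{pointwise} proves the inequality of the lemma.

Since $\frac12<h<1$, the integrand of $\delta_m^2$ decreases to $0$ as $m\to\infty$. For $m=1$ it is integrable by \eqref{cond}. Hence $\delta_m\to0$.
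\end{proof}

\end{document}
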